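# Noise tolerance of two-temperature logistic regression and a square-root barrier for multiclass losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-temperature logistic regression minimizes the loss $-\log_{t_1}\exp_{t_2}(a_c-G_{t_2}(a))$, which is non-convex for $t_1<t_2$. We ask how much label noise *all* of its stationary points tolerate, and which temperatures tolerate the most. The data have margin $\gamma$ and instance-dependent label noise of rate at most $\eta$. We determine the worst-case error up to constant factors for all $t_2>1$, all $0<t_1<t_2$ and every fixed number of classes. The lower bounds are attained at local minima.

With three or more classes, convex losses and the $t$-logistic loss fail once $\eta$ is of order $\gamma$, and the bounded losses ($t_1<1$) fail earlier. The non-convex loss does better exactly when $1<t_1<t_2$. At temperatures $(t,2t)$ with $t>1$, every stationary point has error $O(\eta\,\gamma^{-t/(2t-1)})$, even without regularization, and stochastic gradient descent reaches this error in polynomial time. Thus noise of rate $\gamma^{1/2+\delta}$ can be tolerated for any $\delta>0$. We also show that the exponent $1/2$ is optimal among all smooth losses that treat the classes alike.

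## 1 Introduction

A linear classifier with weight matrix $W\in\mathbb R^{d\times C}$ assigns an instance $x$ to the class with the largest entry in the activation vector $a=W^\top x$. The weights are found by descending a regularized surrogate risk,
$$\mathcal L(W)=\mathbb E\,\xi(W^\top x,c)\qquad\text{subject to}\qquad \|W\|\le B .$$
Here $c$ is the observed label, $\|\cdot\|$ is the Frobenius norm, and $B=\infty$ means no regularization. When the loss $\xi$ is non-convex, a local method can promise only a stationary point. A guarantee that does not depend on the optimizer must therefore cover all of them.

The limits of convex losses under label noise are well known [13]. With margin $\gamma$ and noise rate $\eta$, the hinge loss has error $O(\eta/\gamma)$, and no convex loss does essentially better [4]. Convex losses fail even under Massart noise, where each label is corrupted with an instance-dependent probability of at most $\eta$ [7]. For two classes, special algorithms handle Massart noise at any rate $\eta<1/2$ [5, 6, 7, 11]. Much less is known for three or more classes. Existing methods need a known, invertible noise matrix [15] or assumptions on the distribution of $x$ [3, 8], and some noise matrices are hard for statistical query algorithms [10]. Without such assumptions, we know of no polynomial-time guarantee in the literature that improves the exponent of $\gamma$ in the bound $\eta/\gamma$.

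Amid, Warmuth and Srinivasan [1] proposed two-temperature logistic regression (2TLR) as a robust alternative; see also [2]. It contains the $t$-logistic loss [12] at $t_1=1$ and the generalized cross entropy [19] at $t_2=1$. They prove Bayes-consistency and, on experimental grounds, recommend $t_1<1<t_2$. The two special cases have been examined on the example of [13] in [16, 17]. Stationary points of a sigmoid loss are known to be accurate for two classes when $x$ has a well-behaved density [9]. None of these results says how noise tolerance depends on the temperatures.

In this paper we determine that dependence. Our contributions are the following.

- We give matching upper and lower bounds on the error of the worst stationary point of 2TLR. The answer changes form between two and three classes.
- For $C\ge3$, we show that 2TLR tolerates polynomially more noise than every convex loss when $1<t_1<t_2$. Neither of the special cases [12, 19] does so. The guarantee also holds for the empirical risk and for stochastic gradient descent.
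- For $C\ge 3$, we show that every smooth loss that treats the classes alike has a bad stationary point at noise rate $O(\sqrt\gamma)$. The temperatures $(t,2t)$ approach this exponent as $t$ grows.

## 2 Tempered Probabilities and the Noise Model

Recall that $\log_t z=(z^{1-t}-1)/(1-t)$ and that $\exp_t$ is its inverse. The model of [1] predicts $p_j=\exp_{t_2}(a_j-G_{t_2}(a))$, where $G_{t_2}(a)$ makes the $p_j$ sum to one. Its loss is $\xi(a,c)=-\log_{t_1}p_c$. Unless stated otherwise, $t_2>1$ and $0<t_1<t_2$. We abbreviate
$$r=t_1,\qquad s=t_2,\qquad \alpha=\frac1{s-1}.$$
All constants, including those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $r$, $s$ and $C$. The positive constants $k$ and $K$ may change from line to line.

The escort distribution is $q_j=p_j^s/Z$, where $Z=\sum_jp_j^s\in[C^{1-s},1]$. Inverting $\exp_s$ gives
$$a_i-a_j=\alpha\,(p_j^{1-s}-p_i^{1-s}),\qquad\text{hence}\qquad q_j(a_i-a_j)\le \alpha p_j/Z. \tag{1}$$
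If $i$ is a class of largest activation, then $p_i,q_i\ge1/C$, and so
$$p_j\asymp(1+a_i-a_j)^{-\alpha}. \tag{2}$$
Let $e_c$ be the $c$-th unit vector. The negative gradient of the loss is
$$v(a,c)=-\nabla_a\xi(a,c)=p_c^{\,s-r}(e_c-q), \tag{3}$$
where $p_c^{s-r}$ is the *importance factor* of [1]. For a direction $h$, put $z_j=h_j-\langle q,h\rangle$. The derivative of $p_j$ along $h$ is $p_j^sz_j$. The second derivative of the loss along $h$ is therefore
$$\xi''(a,c)[h]=p_c^{\,s-r}\Big(s\sum_jq_jp_j^{s-1}z_j^2-(s-r)\,p_c^{s-1}z_c^2\Big). \tag{4}$$

We now describe the data. Throughout, $0<\eta\le1/4$ and $0<\gamma\le1/(48C)$.

**Definition 1.** A distribution of $(x,c)$ is an *$(\eta,\gamma)$-distribution* if there are a matrix $W^*$ with $\|W^*\|\le1$ and a true class $y=y(x)$ such that, almost surely,

1. $\|x\|\le1$ and $(w_y^*-w_j^*)^\top x\ge\gamma$ for all $j\ne y$, and
2. the conditional law $\pi$ of $c$ given $x$ satisfies $\pi_y\ge1-\eta$.

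Let $\mathrm{err}(W)$ be the probability that $W$ does not predict $y$, with ties broken uniformly at random. A matrix with $\|W\|\le B$ is *stationary* if $\langle\nabla\mathcal L(W),V-W\rangle\ge0$ whenever $\|V\|\le B$. We write $\mathcal E(\eta,\gamma,B)$ for the supremum of $\mathrm{err}(W)$ over all dimensions, all $(\eta,\gamma)$-distributions and all stationary $W$.

This is an analogue, for stationary points, of the error guarantee of [4]. We write $\bar v=\sum_c\pi_cv(a,c)$, so that $-\nabla\mathcal L(W)=\mathbb E[x\bar v^\top]$.

## 3 Noise Tolerance of 2TLR

The answer involves one error function and two critical radii:
$$\varepsilon(B)=\gamma^{-\alpha\max\{1,r\}}B^{-\alpha r},\qquad B_2=\eta^{-\frac{s-1}{r}}\gamma^{-\frac1s},\qquad B_3=\eta^{-\frac{s-1}{s-r}} .$$
Let $B_*=B_2$ if $C=2$, and $B_*=\min\{B_2,B_3\}$ if $C\ge3$.

**Theorem 2.** *Let $t_2>1$ and $0<t_1<t_2$. There is a constant $k_0\in(0,1]$ such that*
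$$\mathcal E(\eta,\gamma,B)\asymp\min\big\{1,\ \varepsilon(\min\{B,B_*\})\big\} \tag{5}$$
*for all $B\le k_0B_*$, and for all $B\le\infty$ if $t_1\ge1$. The lower bound holds for all $B\le\infty$ in either case, and it is attained at a local minimum in dimension at most $2C-2$. In particular,*
$$\inf_B\mathcal E(\eta,\gamma,B)\asymp\min\Big\{1,\ \ \frac{\eta}{\gamma^{\kappa_2}}+\mathbb I_{C\ge3}\Big(\frac{\eta}{\gamma^{\kappa_3}}\Big)^{\frac{t_1}{t_2-t_1}}\Big\}, \tag{6}$$
*where*
$$\kappa_2=\frac{t_2\max\{1,t_1\}-t_1}{t_2(t_2-1)},\qquad \kappa_3=\frac{\max\{1,t_1\}\,(t_2-t_1)}{t_1(t_2-1)} .$$

The two terms in (6) are $\varepsilon(B_2)$ and $\varepsilon(B_3)$, so (6) follows from (5). The error in (6) tends to zero exactly when $\eta/\gamma^\kappa\to0$, where the *noise exponent* $\kappa$ is given in Table 1.

| Temperatures | $C=2$ | $C\ge3$ |
|---|---|---|
| $t_1<1<t_2$ (bounded loss) | $\dfrac{t_2-t_1}{t_2(t_2-1)}$ | $\dfrac{t_2-t_1}{t_1(t_2-1)}>1$ |
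| $t_1=1<t_2$ ($t$-logistic loss) | $1/t_2$ | $1$ |
| $1<t_1<t_2$ | $t_1/t_2$ | $\max\Big\{\dfrac{t_1}{t_2},\dfrac{t_2-t_1}{t_2-1}\Big\}\in(\tfrac12,1)$ |

*Table 1: The noise exponent $\kappa$. Smaller is better.*

The lower bound is proved in Appendices A and B. We prove the upper bound next.

### 3.1 A Descent Inequality

We test the gradient in the direction of a multiple of $W^*$. This is the Perceptron argument. For two classes, it is combined with inverse-margin weights in [5, 11]. Here the weights come from the importance factor.

**Lemma 3.** *There is a constant $k_0\in(0,1]$ such that, for $1/\gamma\le R\le k_0B_*$,*
$$\langle\nabla\mathcal L(W),W-RW^*\rangle\ \ge\ (\gamma R)^{-\alpha}\Big(k\,\frac{\mathrm{err}(W)}{\varepsilon(R)}-K\Big).$$
*This holds for all $\|W\|\le R$, and for all $W$ if $r\ge1$.*

*Proof.* Put $m=\gamma R\ge1$ and $\Gamma=m^{-\alpha}/\varepsilon(R)$. Thus $\Gamma=m^{\alpha(r-1)}$ if $r\ge1$, and $\Gamma=R^{\alpha(r-1)}$ if $r<1$. Given any $\delta\in(0,1)$, a small enough $k_0$ ensures
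$$\eta^{s/r}R\le\delta m^{-\alpha},\qquad\text{and, if }C\ge3,\qquad \eta R^{\alpha(s-r)}\le\delta. \tag{7}$$
Fix $x$, and let $a=W^\top x$ and $u=RW^{*\top}x$. Then $m\le u_y-u_j\le2R$ for $j\ne y$. The left side of the lemma is the expectation of $F=\langle\bar v,u-a\rangle$. It suffices to show that $F\ge-Km^{-\alpha}$ if $y$ is the unique class of largest activation, and that $F\ge k\Gamma-Km^{-\alpha}$ otherwise.

Let $D_j=(u_y-u_j)-(a_y-a_j)$ and $S=\sum_c\pi_cp_c^{s-r}\in[\frac34p_y^{s-r},1]$. The entries of $\bar v$ sum to zero, so (3) gives
$$F=\sum_{j\ne y}\big(Sq_j-\pi_jp_j^{s-r}\big)D_j .$$
If $D_j<0$, then $a_y-a_j\ge\max\{m,|D_j|\}$. By (1) and (2), the $j$-th term is then at least $-Km^{-\alpha}$. For the remaining terms, note that $Sq_j/2-\eta p_j^{s-r}$ can be negative only if $p_j^r<2\eta/S$. It is therefore always at least $-\eta(2\eta/S)^{(s-r)/r}$. Hence
$$F\ \ge\ \frac S2\sum_{j\ne y}q_j[D_j]_+\ -\ K\eta^{s/r}S^{-(s-r)/r}\max_{j\ne y}[D_j]_+\ -\ Km^{-\alpha}. \tag{8}$$
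If $y$ has the largest activation, then $S\gtrsim1$ and $D_j\le2R$. Now (7) and (8) give $F\ge-Km^{-\alpha}$.

Suppose instead that a class $i\ne y$ has the largest activation. Put $\Delta=a_i-a_y$ and $D=D_i\ge m+\Delta$. By (2), $p_y\gtrsim D^{-\alpha}$, and so
$$p_y^{s-r}D\ \gtrsim\ D^{\alpha(r-1)}\ \gtrsim\ \Gamma. \tag{9}$$
The last step uses $D\ge m$ if $r\ge1$, and $D\le4R$ if $r<1$. There are three cases.

*Case $C=2$.* Here $F=q_ip_y^{s-r}\big(\pi_y-\pi_i(p_y/p_i)^r\big)D\ge\frac14p_y^{s-r}D$, and (9) applies.

*Case $C\ge3$ and $\Delta\le2R$.* Every $D_j$ is at most $4R$. The first term of (8) is at least $kD^{\alpha(r-1)}$. The second has size at most $K\phi(D)D^{\alpha(r-1)}$, where
$$\phi(D)=\eta^{s/r}R\,D^{\alpha\left((s-r)^2/r-r+1\right)} .$$
The function $\phi$ is monotone on $[1,4R]$. By (7),
$$\phi(1)\le\delta\qquad\text{and}\qquad\phi(4R)\asymp\big(\eta R^{\alpha(s-r)}\big)^{s/r}\le\delta^{s/r}.$$
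For small $\delta$, the second term is thus at most half of the first.

*Case $C\ge3$ and $\Delta>2R$.* Now $\|W\|>R$, so $r\ge1$. Applying (8) with $\pi=e_y$ and $\eta=0$, and then (9), we get
$$\langle v(a,y),u-a\rangle\ge kR^{\alpha(r-1)}-Km^{-\alpha}.$$
By (1) and (3), every label $c$ satisfies $\langle v(a,c),u-a\rangle\ge-2R-\alpha/Z\ge-KR$. By (7), the wrong labels therefore cost at most $K\eta R\le K\delta R^{\alpha(r-1)}$. Since $R^{\alpha(r-1)}\ge\Gamma$, the claim follows for small $\delta$. $\square$

To obtain the upper bound in Theorem 2, take $R=\min\{B,k_0B_*\}$. If $\gamma R<1$, then $\varepsilon(R)>1$ and there is nothing to prove. Otherwise the left side of Lemma 3 is at most zero at a stationary point, and so $\mathrm{err}(W)\lesssim\varepsilon(R)$.

### 3.2 Finite Samples

Lemma 3 holds on the whole ball, so it also applies to algorithms.

**Corollary 4.** *Let $R=k_0B_*$.*

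1. *Run projected stochastic gradient descent on the ball of radius $R$ for $T\ge\eta^{-2t_2/t_1}$ steps, starting at $0$ with step size $R/\sqrt{2T}$. A uniformly chosen iterate has expected error $O(\varepsilon(B_*))$.*
2. *Draw $N\ge R^2\eta^{-2t_2/t_1}\log(2/\zeta)$ examples. With probability at least $1-\zeta$, every stationary point of the empirical risk on this ball has error $O(\varepsilon(B_*))$.*

*Proof.* We may assume $\gamma R\ge1$. By Lemma 3, it suffices to bound $\langle\nabla\mathcal L(W),W-RW^*\rangle$ by $O((\gamma R)^{-\alpha})$. By (7), a bound of $O(R\eta^{s/r})$ is enough.

For the first part, (3) shows that the stochastic gradients $g_n$ have norm at most $\sqrt2$. With step size $\lambda$,
$$\|W_{n+1}-RW^*\|^2\le\|W_n-RW^*\|^2-2\lambda\langle g_n,W_n-RW^*\rangle+2\lambda^2 .$$
Summing and taking expectations bounds the average inner product by $R\sqrt{2/T}\le\sqrt2R\eta^{s/r}$.

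For the second part, let $u=RW^{*\top}x$. By (3) and (4), the function $a\mapsto\langle v(a,c),u-a\rangle$ is $O(R)$-bounded and $O(R)$-Lipschitz on $\|a\|\le R$. The vector contraction inequality [14] states that, for $L$-Lipschitz functions $f_n$ and independent random signs,
$$\mathbb E\sup_W\sum_n\sigma_nf_n(W^\top x_n)\le\sqrt2L\ \mathbb E\sup_W\sum_{n,j}\sigma_{nj}\,w_j^\top x_n .$$
The right side is at most $LR\sqrt{2NC}$. By symmetrization and McDiarmid's inequality, with probability at least $1-\zeta$ the population inner product exceeds the empirical one by at most $O(R^2\sqrt{\log(2/\zeta)/N})$, uniformly on the ball. The empirical one is at most zero at an empirical stationary point. $\square$

## 4 Constructing Stationary Points

Our lower bounds rest on one construction, which works for general losses. Call a loss $\xi(a,c)$ *admissible* if it is continuously differentiable in $a$, unchanged when a constant is added to all activations, and unchanged when the classes are relabeled. These are the invariances studied in [18]. We keep the notation $v=-\nabla_a\xi$.

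The vector $v$ lies in $H=\{a\in\mathbb R^C:\sum_ja_j=0\}$. We identify activation vectors with their projections onto $H$.

Put $\bar\gamma=6C\gamma\le1/8$. A *pattern at scale $b$* is a tuple $(a,u,y,\pi)$ with
$$\max_ja_j-\min_ja_j\le b,\qquad \bar\gamma b\le u_y-u_j\le b\ \ (j\ne y),\qquad \pi_y\ge1-\eta .$$
It prescribes, at one instance, the activations $a$ of the learner and $u$ of the rescaled target. To each pattern we attach the two numbers
$$U=\langle\bar v,u\rangle,\qquad A=\langle\bar v,a\rangle .$$

**Lemma 5.** *Suppose that the averages of $U$ and $A$ over a finite mixture of patterns at scale $b$ satisfy $|U|\le A$. Let $R=3Cb$. Then there are an $(\eta,\gamma)$-distribution in dimension $2C-2$ and a matrix $W$ with*
$$\|W\|=R,\qquad-\nabla\mathcal L(W)=(A/R^2)\,W,$$
*such that $(W^\top x,y)$ has the law of $(a,y)$ with the classes permuted uniformly at random. In particular, $W$ is stationary for $B=R$. If $A=0$, it is stationary for all $B\ge R$.*

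*Proof.* Let $n=C-1$ and choose $\beta\in[-1,1]$ with $U=\beta A$. Draw a pattern, permute its classes uniformly at random, and draw $c$ from $\pi$. On $H\oplus H$, define
$$x=\frac{\sqrt n}{R}\,(a,\ u-\beta a),\qquad W^\top(x_1,x_2)=\frac{R\,x_1}{\sqrt n},\qquad W^{*\top}(x_1,x_2)=\frac{\beta x_1+x_2}{\sqrt{2n}} .$$
Then $\|W\|=R$, $\|W^*\|\le1$ and $\|x\|^2\le5nCb^2/R^2\le1$. We have $W^\top x=a$. Also $W^{*\top}x=u/(\sqrt2R)$, which has margin at least $\gamma$. Since $x$ determines $y$, the noise condition holds.

The matrices $\mathbb E[a\bar v^\top]$ and $\mathbb E[u\bar v^\top]$ commute with all permutation matrices and annihilate the constant vectors. They are therefore $A/n$ and $U/n$ times the projection onto $H$. Substituting into $\mathbb E[x\bar v^\top]$ gives the gradient. $\square$

## 5 The Square-root Barrier

We now compare Table 1 with what other losses can achieve. Part 2 of the next theorem is a multiclass form of the bounds in [4, 7, 13], included for comparison.

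**Theorem 6.** *Let $\xi$ be admissible and let $B<\infty$. Then $\mathcal E(\eta,\gamma,B)\ge1/4$ in each of the following cases:*

1. *$C\ge3$ and $\eta\ge21\sqrt{C\gamma}$;*
2. *$\xi$ is convex and $\eta\ge36C^2\gamma$;*
3. *$\xi$ is the generalized cross entropy ($t_1<1=t_2$) and $\gamma$ is below a constant depending only on $t_1$ and $C$.*

In parts 1 and 2, the loss may depend on $\eta$ and $\gamma$.

*Proof.* Suppose that $\mathcal E<1/4$. Call a pattern *wrong* if $a_y\le\max_{j\ne y}a_j$. Such a pattern is misclassified with probability at least $1/2$.

At scale $b_0=B/(3C)$, take the values $(U,A)$ of all equal mixtures of one wrong pattern and one arbitrary pattern. Their convex hull is compact. By Lemma 5, it does not meet the cone $|U|\le A$. Strict separation gives a $\beta\in[-1,1]$ with $\beta U-A>0$ on the hull.

We must have $\beta>0$. Otherwise the pattern with $y=1$, $u=b_0e_1$ and $a=\beta u$ would be wrong and have $\beta U-A=0$. Let $b=\beta b_0$. Replacing $u$ by $u/\beta$ turns a pattern at scale $b$ into one at scale $b_0$. Hence $F=\langle\bar v,u-a\rangle$ satisfies
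$$F(\Psi)+F(\Psi')>0\quad\text{for all patterns }\Psi,\Psi'\text{ at scale }b\text{ with }\Psi\text{ wrong.} \tag{10}$$
In particular, $F>0$ on wrong patterns. We derive a contradiction in each case.

*Part 1.* Fix $a=b\,(0,0,-\frac12,\dots,-\frac12)$. Every pattern with this $a$ is wrong. Write $|w|_*=\sum_{j\ge3}|w_j|$, and set
$$v=v(a,1),\qquad v'=v(a,3),\qquad\omega=-v_2,\qquad\sigma=|v'|_* .$$
By symmetry $v_1'=v_2'$, so $|v_2'|\le\sigma/2$.

Take $y=1$ and $u=a+b\,(0,-\bar\gamma,z)$, where $z$ ranges over $[-\frac14,\frac14]^{C-2}$. Since $F>0$ for all these patterns, $|\bar v|_*<-4\bar\gamma\,\bar v_2$. With $\pi=e_1$, this gives $\omega>0$ and $|v|_*<4\bar\gamma\omega$. With $\pi=(1-\eta)e_1+\eta e_3$, it gives
$$\eta\sigma-4\bar\gamma\omega<4\bar\gamma\,(\omega+\eta\sigma/2).$$
The hypothesis implies $\bar\gamma\le1/24$, so $\eta\sigma<9\bar\gamma\omega$.

Next take $y=3$, $u=b\,(-1,-\frac12,0,-\frac12,\dots,-\frac12)$ and $\pi=(1-\eta)e_3+\eta e_1$. Up to a constant vector, $(u-a)/b=(0,\frac12,\frac32,1,\dots,1)$. Therefore
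$$0<F/b\le2\sigma+\eta\,(-\omega/2+6\bar\gamma\omega)\le2\sigma-\eta\omega/4 .$$
Thus $\eta^2\omega<8\eta\sigma<72\bar\gamma\omega$. This gives $\eta^2<432\,C\gamma$, a contradiction.

*Part 2.* Let $y=1$ and $g(\tau)=v(\tau e_1,1)_1$. Let $\Psi$ be the noise-free pattern with $a=0$ and $u=\bar\gamma be_1$. Then $F(\Psi)=\bar\gamma b\,g(0)>0$.

Apply (10) with the noise-free pattern $\Psi'$ that has $a=\frac b2e_1$ and the same $u$. This gives $g(b/2)<4\bar\gamma g(0)$. By convexity and symmetry,
$$-v(\tfrac b2e_1,2)_1\ge-v(0,2)_1=g(0)/(C-1).$$
Now let $\Psi'$ have $a=\frac b2e_1$, $u=be_1$ and $\pi=(1-\eta)e_1+\eta e_2$. Then (10) gives $\bar\gamma+\frac12(4\bar\gamma-\eta/C)>0$. Hence $\eta<36C^2\gamma$, a contradiction.

*Part 3.* Here $g(\tau)=p_1^{1-r}(1-p_1)$ with $p_1=e^\tau/(e^\tau+C-1)$. For $\tau\ge0$, we have $g(-\tau)\le e^{-(1-r)\tau}$ and $g(\tau)\ge e^{-\tau}/(2C)$. The noise-free pattern with $a=\tau e_1$ and $u=\bar\gamma be_1$ has $F=(\bar\gamma b-\tau)g(\tau)$.

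Assume $\bar\gamma\le(1-r)/4$. Applying (10) to $\tau=-b$ and $\tau=(1-r)b/2$ gives $e^{(1-r)b/2}<16C/(1-r)$. So $b$ is bounded by a constant. Applying (10) to $\tau=0$ and $\tau=b$ gives $\bar\gamma>e^{-b}/(4C)$, which fails for small $\gamma$. $\square$

**Corollary 7.** *For every $C\ge3$, the infimum of the noise exponent over all admissible losses is $1/2$. It is approached by 2TLR with $(t_1,t_2)=(t,2t)$ as $t\to\infty$.*

*Proof.* Theorem 6 gives the lower bound. For $t>1$, the exponent in Table 1 is $t/(2t-1)$. $\square$

## 6 Implications for Choosing the Temperatures

The two critical radii correspond to two ways in which noise stops the descent. On a correctly classified instance, a wrong label $j$ can outweigh the true label once $p_j^{t_1}$ falls below $\eta$. This produces $B_2$ and favors a small ratio $t_1/t_2$.

On a badly misclassified instance, the importance factor of the true label may itself fall below $\eta$. With three or more classes, the gradient is then controlled by the noise between two *wrong* classes. This produces $B_3$ and favors a large ratio $t_1/t_2$. For large temperatures, the two demands balance near $t_2=2t_1$. By (6), this is also the largest $t_2$ for which the error is linear in $\eta$.

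For example, at $(t_1,t_2)=(2,4)$ every stationary point of the unregularized risk has error $O(\eta/\gamma^{2/3})$. Stochastic gradient descent reaches this error in $\lceil\eta^{-4}\rceil$ steps, in any dimension. At noise rate $\eta=\gamma^{3/4}$ the error tends to zero with $\gamma$, while every admissible convex loss has a minimizer with error at least $1/4$ on some distribution.

For two classes only the first effect is present, and the best choice is $t_1=1$. The special algorithms of [5, 11] tolerate more noise in that case, so the algorithmic gain is confined to $C\ge3$.

For every $C$, lowering $t_1$ below $1$ makes the exponent worse. The pair $(0.1,1.12)$ used for most data sets in [1] has binary exponent about $7.6$. This does not conflict with the experiments there, because our lower bounds concern the worst local minimum on the worst distribution. It is consistent with the report in [1] that larger initial weights lead to poor local minima.

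## 7 Conclusions

We found the worst-case error of the stationary points of 2TLR throughout the heavy-tailed, non-convex range. With three or more classes, the most tolerant members of the family are unbounded losses with both temperatures above one. Their noise exponent approaches the best possible for any admissible loss. We have not optimized the dependence of the constants on $C$ and the temperatures. The square-root barrier applies to stationary points of linear models, and other algorithms may pass it.

## A Proof of the Lower Bound in Theorem 2

**Lemma 8.** *There are constants $m_0,K_0\ge1$ with the following properties. Let $\gamma R\ge m_0$.*

1. *Some $(\eta,\gamma)$-distribution has a local minimum $W$ on the ball of radius $R$ with $\|W\|=R$ and $\mathrm{err}(W)\gtrsim\min\{1,\varepsilon(R)\}$.*
2. *If also $R\ge K_0B_*$, then $W$ can be taken to be an unconstrained local minimum.*

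We first deduce the lower bound. Put $R_1=\max\{K_0B_*,m_0/\gamma\}$ and note that $\varepsilon(m_0/\gamma)\ge m_0^{-\alpha r}$.

- If $B\ge R_1$, use part 2 with $R=R_1$.
- If $m_0/\gamma\le B<R_1$, then $B<K_0B_*$. Use part 1 with $R=B$.
- If $48Cm_0\le B<m_0/\gamma$, use part 1 with $R=B$ and the larger margin $m_0/B$. The error is at least a constant.

It remains to treat $B<48Cm_0$. Put mass $1-\mu$ on $x_1=(1,0)$ with label $1$, and mass $\mu$ on $x_2=(1,1)/\sqrt2$ with label $2$. The columns $w_1^*=(\frac12,-\frac12)$ and $w_2^*=(0,\frac1{\sqrt2})$, with all others zero, give margin $1/2$. By (2) and (3), throughout the ball,
$$\langle-\nabla\mathcal L(W),\,x_2(e_1-e_2)^\top\rangle\ge(1-\mu)k-2\mu .$$
This is positive for a small constant $\mu$. The gradient then never vanishes, so a global minimizer $W$ is a positive multiple of $-\nabla\mathcal L(W)$. It therefore misclassifies $x_2$.

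*Proof of Lemma 8.* Let $b=R/(3C)$ and $m=\bar\gamma b=2\gamma R$, so that $8m\le b$. Below, $o(1)$ refers to $m\to\infty$, uniformly in $\eta$ and $\gamma$. We use four kinds of pattern at scale $b$, all with $y=1$. As in [13], a noisy point far from the target boundary balances points close to it. Orders of magnitude are read from (2) and (3).

*The correct pattern* has $a=8me_1$, $u=me_1$ and $\pi=e_1$. Its values are
$$A_0=8m\,p_1^{s-r}(1-q_1)\asymp m^{-\alpha},\qquad U_0=A_0/8 .$$

*The misclassified pattern* has $a=-\Delta e_1$, $u=me_1$ and $\pi=e_1$. Here $\Delta=8m$ if $r\ge1$, and $\Delta=b$ if $r<1$. Its values satisfy
$$-A_1\asymp\Delta^{\alpha(r-1)},\qquad U_1=\theta|A_1|\quad\text{with }0<\theta\le1/8 .$$
In both cases $A_0/|A_1|\asymp\varepsilon(R)$.

*The noisy pattern* is used only in part 2. It has $U_2<0$ and $A_2=\theta'U_2$ with $\theta'\in[0,1]$. It is of one of two types.

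*Type I, used if $B_*=B_2$.* Let $\tau=\bar\gamma^{1/s}b\in[m,b]$. Take $a=\tau e_1$, $u=be_1$ and $\pi_j=(1+r/s)p_j^r$ for $j\ne1$. The noise rate is of order $\tau^{-\alpha r}\asymp\eta(B_2/R)^{\alpha r}$, which is at most $\eta$ for large $K_0$. Both $Z$ and $S=\sum_c\pi_cp_c^{s-r}$ are $1+o(1)$. So for $j\ne1$,
$$\bar v_j=\pi_jp_j^{s-r}-Sq_j=(r/s+o(1))\,p_j^s .$$
Hence $-U_2=-b\bar v_1\asymp b\tau^{-\alpha s}=m^{-\alpha}$, and $\theta'=\tau/b$.

*Type II, used otherwise.* Now $C\ge3$ and $B_*=B_3$. Take $a=b(e_2+e_3)$, $u=\frac b2(e_1-e_2)$ and $\pi=(1-\nu)e_1+\nu e_2$, where $\nu=8(p_1/p_2)^{s-r}$. Then $\nu\asymp b^{-\alpha(s-r)}\asymp\eta(B_3/R)^{\alpha(s-r)}$. This is $o(1)$, and it is at most $\eta$ for large $K_0$. We have
$$\bar v=p_1^{s-r}\big[(1-\nu)(e_1-q)+8(e_2-q)\big],\qquad q=\tfrac12(e_2+e_3)+o(1).$$
Therefore $U_2=-(\frac54+o(1))\,bp_1^{s-r}$ and $A_2=-(1+o(1))\,bp_1^{s-r}$. In particular, $|U_2|\asymp b^{\alpha(r-1)}\gtrsim|A_1|$.

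*The tie patterns* supply curvature. Consider the pairs $(\hat a,\hat u)\in H\oplus H$ with
$$\hat a_1=\hat a_2,\qquad\hat a_1-\hat a_j\in[\tfrac12,1]\ \ (j\ge3),\qquad\hat u_1-\hat u_j\in[\tfrac12,1]\ \ (j\ge2).$$
They form a set with nonempty interior in the subspace $\hat a_1=\hat a_2$. Fix finitely many that span this subspace, depending only on $C$. The tie patterns are $(b\hat a,b\hat u,1,e_1)$. Each has $|U|,|A|\le b$.

We now assign weights, to be normalized afterwards. The correct pattern has weight $1$, and each tie pattern has weight $A_0b^{-3/2}$. The misclassified pattern has weight $XA_0/|A_1|$, and the noisy pattern has weight $YA_0/|U_2|$. The weighted sums are
$$U/A_0=\tfrac18+o(1)+\theta X-Y,\qquad A/A_0=1+o(1)-X-\theta'Y .$$
The $o(1)$ terms come from the tie patterns and do not depend on $X$ or $Y$.

For part 1, take $X=1/2$ and $Y=0$. Then $|U|\le A$ for large $m$. For part 2, solve $U=A=0$. This gives
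$$X=\frac{1-\theta'/8+o(1)}{1+\theta\theta'}\in[\tfrac12,2],\qquad Y=\tfrac18+\theta X+o(1)\in(0,1).$$
In both parts,
$$X+\theta'Y\le1+o(1). \tag{A.1}$$
The misclassified pattern has weight of order $\varepsilon(R)$, and the total weight is $O(1+\varepsilon(R))$. Lemma 5 now gives a stationary point with the required error. Appendix B shows that it is a local minimum when $m_0$ is large. $\square$

## B Verification of Local Minimality

Adding the same vector to every column of $W$ leaves $\mathcal L$ unchanged. It therefore suffices to show that the Hessian is positive definite on perturbations whose activations lie in $H$. Then $\mathcal L$ is convex near $W$, and the stationary point $W$ is a local minimum.

In the construction of Lemma 5, a nonzero perturbation of this kind changes the activations by $h=Pa+Qu$. Here $P$ and $Q$ are linear maps of $H$, not both zero. Write $P=\rho I+P'$ with $P'$ of trace zero, and let $M=\|P'\|+\|Q\|$. Then
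$$\|h-\rho a\|\le M(\|a\|+\|u\|).$$
Conjugating $P$ and $Q$ by a permutation does not change $\rho$ or $M$. Bounds in terms of these two numbers therefore hold for every permuted copy of a pattern. We apply (4) to each pattern in turn.

*The correct pattern.* For large $m$ we have $sq_1\ge s-r$, so the terms with $z_1$ can be dropped. For $j\ne1$, we have $z_j=-8m(\rho q_1+O(M))$. Also $8m\,p_j^{s-1}=\alpha-o(1)$ by (1). The contribution is at least
$$(\alpha s-o(1))\,A_0\,[\,|\rho|-KM\,]_+^2 . \tag{B.1}$$

*Label 1 in the misclassified pattern and in type II.* Put $\Delta'=\langle q,a\rangle-a_1$. In both patterns $\Delta'\gtrsim\|a\|+\|u\|$, so $|z_1|\le\Delta'(|\rho|+KM)$. Also $p_1^{s-1}\Delta'\le\alpha$ by (1). Keeping only the negative term of (4), we get
$$\xi''(a,1)[h]\ge-\alpha(s-r)\,p_1^{s-r}\Delta'\,(|\rho|+KM)^2 .$$
The factor $p_1^{s-r}\Delta'$ equals $|A_1|$ in the misclassified pattern and $(1+o(1))|A_2|$ in type II. By (A.1), the two weighted contributions together are at least
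$$-(\alpha(s-r)+o(1))\,A_0\,(|\rho|+KM)^2 . \tag{B.2}$$

*Type I.* After averaging (4) over $\pi$, the coefficient of $p_j^{s-1}z_j^2$ is $sSq_j-(s-r)\pi_jp_j^{s-r}$. This equals $r+o(1)$ for $j=1$, and $(r^2/s+o(1))p_j^s$ for $j\ne1$. The contribution is nonnegative.

*Labels in a tie.* Suppose that the label is $1$, that $a_1=a_2$, and that all other activations are lower by at least $b/2$. Let $\Sigma=\sum_{j\ge3}q_jp_j^{s-1}z_j^2$. Since $\sum_jq_jz_j=0$, the Cauchy–Schwarz inequality gives
$$q_1^2(z_1+z_2)^2\le\Sigma\sum_{j\ge3}p_j/Z=o(1)\,\Sigma .$$
Since $q_1=q_2=\frac12-o(1)$, we also have
$$sq_1(z_1^2+z_2^2)-(s-r)z_1^2\ \ge\ \tfrac r8(z_1-z_2)^2-K(z_1+z_2)^2 .$$
The term $s\Sigma$ in (4) absorbs the negative part, so $\xi''(a,1)[h]\gtrsim(h_1-h_2)^2$. After relabeling, this also shows that label $2$ in type II contributes a nonnegative amount.

It follows that the tie patterns contribute at least $kA_0\sqrt b\,\mathcal Q(P,Q)$, where
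$$\mathcal Q(P,Q)=\sum_\Pi\sum_{(\hat a,\hat u)}\big\langle\Pi(e_1-e_2),\ P\Pi\hat a+Q\Pi\hat u\big\rangle^2$$
and $\Pi$ ranges over the permutation matrices. This quadratic form depends only on $C$. It is unchanged when a multiple of $I$ is added to $P$.

Suppose that $\mathcal Q(P,Q)=0$. By the spanning property, $\langle e_i-e_j,Pa+Qu\rangle=0$ for all $i\ne j$ and all $a,u\in H$ with $a_i=a_j$. Hence $Q=0$, and each $e_i-e_j$ is an eigenvector of $P^\top$. The identity $(e_i-e_j)+(e_j-e_l)=e_i-e_l$ forces the eigenvalues to agree, so $P'=0$. Thus $\mathcal Q$ is positive definite in $(P',Q)$, and $\mathcal Q\gtrsim M^2$.

Combining this with (B.1) and (B.2), the Hessian form is at least a positive multiple of
$$(\alpha s-o(1))\,[\,|\rho|-KM\,]_+^2-(\alpha(s-r)+o(1))\,(|\rho|+KM)^2+k\sqrt b\,M^2 .$$
Choose a constant $\delta\in(0,1)$ with $s(1-\delta)^2>(s-r)(1+\delta)^2$, and let $m$ be large. If $KM\le\delta|\rho|$, the first term exceeds the size of the second. Otherwise the second term is $O(M^2)$, and the third exceeds it because $b\ge8m$. The form is therefore positive definite. $\square$
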